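# Weight Decay & the Limits of Clipping under Non-Euclidean $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping makes the cost of non-convex $(L_0,L_1)$-smooth optimization linear in $L_1$, in every norm. Weight decay confines the iterates to a norm ball of radius $\beta$. This work shows that the two guarantees cannot in general be had together, and determines what their combination costs. The oracle complexity is linear in $L_1\beta$ for strongly convex balls, grows as $(L_1\beta)^{p-1+o(1)}$ for $\ell_p$ and Schatten-$p$ balls with $2<p<\infty$, and is exponential in $L_1\beta$ for the max-norm, the spectral norm and layerwise product norms. The exponential lower bound applies to all randomized algorithms, in dimension four, on objectives without spurious stationary points. For nonnegative losses, the $L_1$-dependent cost on the spectral ball is the square of the unconstrained one. We give matching stochastic bounds, and show that suspending weight decay on clipped steps removes the exponential cost while at most doubling the radius.

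## 1 Introduction

Pethick et al. (2025b) recently extended gradient norm clipping to arbitrary norms. Their method, GGNC, finds stationary points of $(L_0,L_1)$-smooth functions at a cost that does not depend on how large the gradients become. They also identified the counterpart of clipping under weight decay. It is the Frank-Wolfe short step on a norm ball, which gives their method S$^3$CG and its layerwise version ClippedScion.

The two guarantees are of different strength. The one with weight decay is stated through the Lipschitz constant of the gradient on the whole ball. On a ball of radius $\beta$ this constant can be of order $e^{L_1\beta}$, and avoiding it is the theoretical reason for clipping. This leads to the following question:

<p align="center"><i>Does the benefit of clipping survive weight decay? If it does not, is the short step to blame, or is the constrained problem harder for every algorithm?</i></p>

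We show that the answer is decided by the curvature of the norm ball. For the sign, spectral and product norms used in deep learning, the constrained problem is exponentially harder for every algorithm.

Our contributions are as follows:

1. For these norms, halving the initial suboptimality takes $e^{\Omega(L_1\beta)}$ queries, even with exact gradients, in dimension four, and when all stationary points are global minimizers (Theorem 4.2). The exponent has the right order (Corollary 4.7).
2. On strongly convex balls S$^3$CG has the same guarantee as GGNC (Proposition 4.1). For $\ell_p$ and Schatten-$p$ balls we prove upper and lower bounds that identify the exponent $p-1$, and that match up to constants on an explicit range of parameters (Theorems 4.3 and 4.4).
3. Switching weight decay off whenever clipping is active gives a polynomial guarantee in every norm while retaining norm control. Its dependence on $L_1$ is optimal among methods that may double the radius (Theorem 4.6).
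4. The bounds in item 2 extend to stochastic gradients, where they match up to a logarithm for $4\le p\le\infty$ (Theorem 4.9).

**Table 1.** Number of exact gradients needed for Wolfe gap $\varepsilon$ when $L_0=0$. Here $K=L_1\beta$ and $R=\Delta/\varepsilon$.

| Norm ball | $\Delta$ measured on the whole space | $\Delta$ measured on the ball |
|---|---|---|
| None (GGNC, target $\beta\Vert\nabla f\Vert_*\le\varepsilon$) | $KR$ | – |
| $\ell_p$, Schatten-$p$, $1<p\le2$ | $KR$ | $KR$ |
| $\ell_p$, Schatten-$p$, $2<p<\infty$ | $(KR)^{2-2/p}$ ¹ | $(KR)^{p-1}$ ² |
| Max-norm, spectral, product | $(KR)^2$ ¹ | $e^{\Theta(\min\{K,R\})}$ ³ |
| Same, but the radius may double | $KR^2$ ¹ | $KR^2$ ¹ (doubled ball) |

¹ Optimal on the parameter range of the corresponding theorem. ² The exponent of $K$ is optimal. ³ Optimal up to a factor $(KR)^2$.

## 2 Preliminaries

Let $\mathcal X$ be a finite-dimensional normed space with unit ball $\mathcal D$, and let $\operatorname{lmo}(d)\in\arg\min_{u\in\mathcal D}\langle d,u\rangle$. We use the smoothness condition of Pethick et al. (2025b).

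**Assumption 2.1.** The function $f:\mathcal X\to\mathbb R$ is $(L_0,L_1)$-smooth: whenever $\|x-y\|\le 1/L_1$,
$$\|\nabla f(x)-\nabla f(y)\|_*\le(L_0+L_1\|\nabla f(x)\|_*)\|x-y\|.$$

For such $x,y$, integration gives
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(L_0+L_1\|\nabla f(x)\|_*)\|y-x\|^2.\tag{1}$$
An lmo step with weight decay is a conditional gradient step on $\beta\mathcal D$. Stationarity is therefore measured by the Wolfe gap
$$\operatorname{gap}_\beta(x):=\max_{u\in\beta\mathcal D}\langle\nabla f(x),x-u\rangle=\beta\|\nabla f(x)\|_*+\langle\nabla f(x),x\rangle .$$
Starting from $x^1=0$, the task is to find $x\in\beta\mathcal D$ with $\operatorname{gap}_\beta(x)\le\varepsilon$. We are given $\Delta\le\Delta_\infty\le\infty$ such that
$$f(0)-\min_{\beta\mathcal D}f\le\Delta,\qquad f(0)-\inf_{\mathcal X}f\le\Delta_\infty .$$
The constrained results of Pethick et al. (2025b) correspond to $\Delta_\infty=\infty$. For a nonnegative loss one can take $\Delta=\Delta_\infty=f(0)$. Our bounds use the dimensionless quantities
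$$K:=L_1\beta,\qquad R:=\Delta/\varepsilon,\qquad R_\infty:=\Delta_\infty/\varepsilon,\qquad N_0:=L_0\beta^2\Delta/\varepsilon^2,$$
and we assume $K,R\ge1$. Without a constraint, GGNC reaches $\beta\|\nabla f\|_*\le\varepsilon$ in $O(N_0+KR)$ steps (Pethick et al., 2025b, Thm. 4.3). This is our benchmark.

**Observation I.** Without a constraint, a large gradient permits high curvature, but it also yields a large decrease of $f$. On the boundary of a ball the gradient norm acts as a Lagrange multiplier. It still permits high curvature, and it need not yield any decrease.

**Observation II.** On a curved ball, a large gradient and a moderate gap force the Frank-Wolfe direction to be short. This is the scaling inequality of Levitin and Polyak (1966) and Kerdreux et al. (2021), which we take as a definition.

**Definition 2.2.** Let $q\in[2,\infty]$ and $\omega\ge2$. The ball $\mathcal D$ is *$q$-round* with constant $\omega$ if, for all $d\ne0$ and $u\in\mathcal D$,
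$$\|u-\operatorname{lmo}(d)\|\le\omega\big(\langle d,u-\operatorname{lmo}(d)\rangle/\|d\|_*\big)^{1/q}.$$

Every ball is $\infty$-round with $\omega=2$. At a given gap and gradient norm $G$, the curvature term of (1) along the Frank-Wolfe direction scales as $L_1G^{1-2/q}$. The gradient norm cancels only for $q=2$.

## 3 Method

With exact gradients and $v^k=x^k-\beta\operatorname{lmo}(\nabla f(x^k))$, Variant 1 of S$^3$CG reads
$$x^{k+1}=x^k-\gamma\eta_kv^k,\qquad\eta_k=\min\{\rho,\langle\nabla f(x^k),v^k\rangle/\|v^k\|^2\}.\tag{S³CG}$$
It suffices when $q=2$. For $q>2$ we use a short step built on the local smoothness constant, as Vyguzov and Stonyakin (2025) do for convex problems. We allow a gradient error of up to
$$\tau(G):=\tfrac{\varepsilon}{8\omega\beta}\max\{1,\beta G/\varepsilon\}^{1/q}.$$

> **Algorithm 1** Local short step
>
> **Input:** radius $\beta$, accuracy $\varepsilon$, $x^1=0$. For $k=1,2,\dots$
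> 1. Obtain $d^k$ with $\|d^k-\nabla f(x^k)\|_*\le\tau(\|d^k\|_*)$.
> 2. $v^k\gets x^k-\beta\operatorname{lmo}(d^k)$. If $\langle d^k,v^k\rangle\le\varepsilon/2$, **return** $x^k$.
> 3. $\hat L_k\gets L_0+2L_1\max\{\|d^k\|_*,\varepsilon/\beta\}$.
> 4. $x^{k+1}\gets x^k-\eta_kv^k$ with $\eta_k=\min\{1,\langle d^k,v^k\rangle/(\hat L_k\|v^k\|^2)\}$.

**Stochastic case.** With exact gradients we take $d^k=\nabla f(x^k)$. With noise, Step 1 computes median-of-means estimates on geometrically growing batches. It accepts the first estimate whose error bound is at most $\tau(\|d^k\|_*)$.

**Suspending weight decay.** Observation I suggests capping the multiplier instead of fixing the radius. Algorithm 2 takes a GGNC step without decay when clipping is active, and enlarges the ball to contain it.

> **Algorithm 2** Clipping with suspended weight decay
>
> **Input:** $x^1=0$, $\beta_1=\beta$, threshold $\rho$, stepsize $\gamma$. For $k=1,\dots,n$, with $d^k=\nabla f(x^k)$:
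> 1. If $\|d^k\|_*>\rho$, set $x^{k+1}\gets x^k+\gamma\rho\operatorname{lmo}(d^k)$ and $\beta_{k+1}\gets\beta_k+\gamma\rho$.
> 2. Otherwise set $v^k\gets x^k-\beta_k\operatorname{lmo}(d^k)$, $\ x^{k+1}\gets x^k-\min\{1,\gamma\langle d^k,v^k\rangle/\|v^k\|^2\}v^k$ and $\beta_{k+1}\gets\beta_k$.

### 3.1 Norm choices

The lower bounds use two properties opposite to roundness. We say that $\mathcal D$ *covers the cube* if some linear map sends it onto $[-1,1]^4$.

**Definition 3.1.** The ball $\mathcal D$ is *$p$-flat in dimension $n$* if there are $a$ with $\|a\|_*\le1$ and a linear map $Q:\mathcal X\to\mathbb R^n$ with $\|Qx\|_2\le\|x\|$ such that the following holds. For all $r\in(0,1]$ and $\|y\|_2\le r/2$, some $u\in\mathcal D$ satisfies $Qu=y$ and $\langle a,u\rangle\ge1-r^p$. Here $r^\infty:=0$.

The claims below are proved in Appendix A.

**$\ell_p$ and Schatten-$p$.** For $1<p\le2$ these balls are $2$-round with $\omega=2/\sqrt{p-1}$. For $2\le p<\infty$ they are $p$-round with $\omega=3$. They are then also $p$-flat in dimension $n$, once there are $Cn^2$ coordinates or singular values.

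**Sign and spectral.** These balls are $\infty$-flat under the same size condition. They cover the cube as soon as there are four coordinates or singular values.

**Product norm.** The ball of $\|x\|=\max_l\|W_l\|_{\mathcal W_l}/r_l$ covers the cube if there are at least four layers. It is $\infty$-flat if there are at least two layers and one is large enough. This holds for any layer norms, including Euclidean ones.

## 4 Analysis

In the lower bounds, an algorithm may be randomized and knows all problem parameters. It may query any point of $\mathcal X$, and it receives the function value and the gradient. Its output counts as a query. We say that it *needs $n$ queries* if on some instance, with probability at least $1/2$, none of its first $n$ queries solves the task. The letters $c,C$ denote positive absolute constants.

### 4.1 Deterministic case

On strongly convex balls, the analogy between clipping and the short step extends to the guarantees.

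**Proposition 4.1.** Suppose Assumption 2.1 holds and $\mathcal D$ is $2$-round with constant $\omega$. Then S$^3$CG with $\gamma\le1/(L_0+\omega^2\beta\rho L_1)$ satisfies
$$\min_{1\le k\le n}\operatorname{gap}_\beta(x^k)\le\beta\sqrt{\tfrac{8\Delta}{\gamma n}}+\tfrac{2\Delta}{\gamma\rho n}.$$
With $\rho=\varepsilon/\beta^2$ and the largest such $\gamma$, it reaches gap $\varepsilon$ in $O(N_0+\omega^2KR)$ steps.

Our main result is that no algorithm has a comparable guarantee for the norms of ClippedScion.

**Theorem 4.2.** Suppose $\mathcal D$ covers the cube and $K\ge C$. For every algorithm there is a $(0,L_1)$-smooth $f$, with $f^\star:=\min_{\beta\mathcal D}f=f(0)-\Delta$, such that:

1. $f(x)-f^\star\le K\operatorname{gap}_\beta(x)$ for all $x\in\beta\mathcal D$.
2. With probability at least $1/2$, each of the first $e^{cK}$ queries that lies in $\beta\mathcal D$ has $f(x)-f^\star>\Delta/2$.

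*Remark.* The obstruction concerns function values, so it is not an artifact of the Wolfe gap. By item 1, it is not caused by bad local minima either. On a Euclidean ball, Proposition 4.1 halves the suboptimality of every $(0,L_1)$-smooth function satisfying item 1 in $O(K^2)$ steps.

The hard function on $[-1,1]^4$ is
$$F(a,t,s,w)=(1+e^{\lambda t})\big(1-a+\delta^2\varphi(s,w)\big)+12(1-t),\qquad\lambda=\Theta(K).\tag{2}$$
The last term rewards increasing $t$. Along the face $a=1$ this inflates the gradient exponentially, at almost no cost in function value. The inflated gradient in turn permits a valley $\varphi$ of exponentially small width $\delta$, which the algorithm has to follow.

On a uniformly convex ball, the gradient cannot be inflated so cheaply while the gap stays large. We show that $\|\nabla f(x^k)\|_*^{1/q}$ grows at most in proportion to the decrease of $f$, which gives a polynomial bound.

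**Theorem 4.3.** Suppose Assumption 2.1 holds and $\mathcal D$ is $q$-round with constant $\omega$. Let $m=\min\{KR_\infty,(KR)^q\}$, or $m=KR_\infty$ if $q=\infty$. Then Algorithm 1 returns a point with gap at most $\varepsilon$ after
$$O\big(N_0+KR\,m^{1-2/q}\big)$$
steps. The constant depends only on $q$ and $\omega$.

**Theorem 4.4.** Let $2\le p\le\infty$ and $R\ge1/c$, and let $m$ satisfy
$$KR\le m\le KR_\infty,\qquad\log m\le c\min\{R,\ Km^{-1/p}\}.\tag{3}$$
Suppose $\mathcal D$ is $p$-flat in dimension $m^C$. Then every algorithm needs $\Omega(KR\,m^{1-2/p})$ queries, even when $L_0=0$.

**Corollary 4.5.** Consider the $\ell_p$ or Schatten-$p$ ball in high dimension, with $2\le p\le\infty$, $L_0=0$ and $R\ge1/c$.

1. If $m=KR_\infty$ satisfies (3), the optimal complexity is $\Theta(KR\,(KR_\infty)^{1-2/p})$. For nonnegative losses this is $\Theta((KR)^{2-2/p})$.
2. If $p<\infty$, $\Delta_\infty=\infty$ and $(p/c)\log K\le R\le K^{o(1)}$, the optimal complexity is $K^{p-1+o(1)}$ as $K\to\infty$.

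*Remark.* For nonnegative losses and $p=\infty$, the optimal cost is $L_1^2\beta^2\Delta^2/\varepsilon^2$. This is the usual bound for the smoothness constant $L_1^2\Delta$, the worst one possible on the initial sublevel set. Adapting the step to the gradient norm therefore gains nothing in the worst case.

The exponential barrier depends on the radius being prescribed exactly.

**Theorem 4.6.** Suppose Assumption 2.1 holds in any norm. Let $\bar\beta>\beta$, and let $\Delta$ now bound $f(0)-\min_{\bar\beta\mathcal D}f$. Run Algorithm 2 with $\rho\ge2\Delta/(\bar\beta-\beta)$ and $\gamma\le1/(L_0+\rho L_1)$. Then $\|x^k\|\le\beta_k\le\bar\beta$ for all $k$, and
$$\min_{1\le k\le n}\frac{\operatorname{gap}_{\beta_k}(x^k)}{\beta_k}\le\sqrt{\tfrac{8\Delta}{\gamma n}}+\tfrac{4\Delta}{\gamma\rho n}+\tfrac{2\Delta}{\beta n}.$$
In particular, for $\bar\beta=2\beta$ it finds $\beta'\in[\beta,2\beta]$ and $x\in\beta'\mathcal D$ with $\operatorname{gap}_{\beta'}(x)\le\varepsilon$ in $O(N_0+KR^2)$ steps. If $R\ge C$ and $\mathcal D$ is $\infty$-flat in dimension $(KR)^C$, every algorithm needs $\Omega(KR^2)$ queries for this task.

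Letting the radius approach $\beta$ in stages completes the picture for a prescribed radius.

**Corollary 4.7.** In every norm, $(N_0+K^2R^2)\,e^{O(\min\{K,R\})}$ queries suffice to reach $\operatorname{gap}_\beta\le\varepsilon$. If $\mathcal D$ covers the cube and $\min\{K,R\}\ge C$, every algorithm needs $e^{\Omega(\min\{K,R\})}$ queries.

### 4.2 Stochastic case

**Assumption 4.8.** The oracle returns an unbiased estimate $\nabla f(x,\xi)$ with $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2$.

Let $\zeta:=\max_{d\ne0}\|d\|_*/\|d\|_2$ and $S:=(\zeta\sigma\beta/\varepsilon)^2$.

**Theorem 4.9.** Suppose Assumptions 2.1 and 4.8 hold.

1. In the setting of Theorem 4.3, let
$$B=(1+S)N_0+KR\big(m^{1-2/q}+S\,m^{\max\{0,1-4/q\}}\big).$$
With probability at least $1-\delta$, Algorithm 1 returns a point with gap at most $\varepsilon$ using $O(B\log(2B/\delta))$ samples.
2. Let $R\ge1/c$ and let $m$ satisfy (3). For the $\ell_p$ and Schatten-$p$ balls with $2\le p\le\infty$, in high dimension, every algorithm needs
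$$\Omega\big(KR\,(m^{1-2/p}+S\,m^{1-4/p})\big)$$
queries. This holds even when $L_0=0$ and function values are exact.

*Remark.* For a nonnegative loss on the spectral ball, with $L_0=0$ and $m=KR$ satisfying (3), the optimal sample complexity is $(1+S)K^2R^2$ up to a logarithm. So $L_1$ necessarily enters the leading $\varepsilon^{-4}$ term.

## 5 Related work

**$(L_0,L_1)$-smoothness.** The condition and the benefit of clipping are due to Zhang et al. (2020a,b), with refinements by Koloskova et al. (2023). Non-Euclidean versions appear in Pethick et al. (2025b) and Riabinin et al. (2025). Oracle complexity has been studied for convex problems (Rudomanov et al., 2026) and for stationary points of stochastic problems (Liang and Luo, 2026). Exponential factors are known for particular methods (Hübler et al., 2024; Kovalev, 2026, under a related growth condition). Theorem 4.2 holds for all algorithms, with all parameters known.

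**Short step.** Lacoste-Julien (2016) proved the non-convex rate for the Wolfe gap under $L$-smoothness. Curvature of the feasible set is known to speed up Frank-Wolfe (Levitin and Polyak, 1966; Garber and Hazan, 2015; Kerdreux et al., 2021). The closest work to our upper bounds is Vyguzov and Stonyakin (2025), which treats convex $(L_0,L_1)$-smooth objectives. They introduce the local short step, and they observe the cancellation on strongly convex sets that underlies Proposition 4.1. Their bound for general sets contains $\max_k\|\nabla f(x^k)\|$. We control this quantity without convexity and show that its cost is unavoidable.

**Lower bounds.** Hiding a valley along a random path is a classical idea (Aldous, 1983; Vavasis, 1993; Bubeck and Mikulincer, 2020). Theorem 4.4 uses the hard function of Carmon et al. (2020) and Arjevani et al. (2023) as a component. Guzmán and Nemirovski (2015) also move hard instances between norms through nearly Euclidean sections. The new ingredient is the amplification of the gradient along the boundary of the ball.

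**Weight decay.** The constrained view of weight decay is due to Chen et al. (2024), Xie and Li (2024) and Pethick et al. (2025a). Algorithm 2 resembles an exact penalty method with penalty parameter $\rho$. The principle that large multipliers occur only on a short range of radii is familiar from the monotonicity trick of Struwe (1988).

## 6 Conclusion

Clipping and weight decay are fully compatible on strongly convex balls. On other $\ell_p$ and Schatten-$p$ balls with $p<\infty$ and $p>2$, their combination has a polynomial cost. On the sign, spectral and product balls the cost is exponential, unless the radius is allowed to grow.

Three limitations remain. The exponential instances take very negative values outside the ball, and Theorem 4.3 shows that they must; for nonnegative losses the cost is a squaring. For $2<p<\infty$ and $\Delta_\infty=\infty$ we determine the exponent of $K$ but not that of $R$. Finally, all results are worst-case, and Algorithm 2 has not been tested on neural networks.

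---

# Appendix

## A Preliminaries

**Normalized units.** Replacing $f$ by $f(\beta\,\cdot)/\varepsilon$ preserves $K,R,R_\infty,N_0$ and $S$. It makes $\beta=\varepsilon=1$, so that $L_1=K$, $\Delta=R$, $L_0R=N_0$ and $\zeta^2\sigma^2=S$.

**Lemma A.1.** Suppose $\nabla f$ is locally Lipschitz and $\|\nabla^2f(x)v\|_*\le\frac K2\|\nabla f(x)\|_*\|v\|$ for almost all $x$ and all $v$. Then $f$ is $(0,K)$-smooth.

*Proof.* The right-hand side is continuous in $x$, so $\frac K2\|\nabla f(x)\|_*$ bounds the local Lipschitz constant of $\nabla f$ at every $x$. Grönwall's inequality along a segment gives
$$\|\nabla f(y)-\nabla f(x)\|_*\le(e^{K\|y-x\|/2}-1)\|\nabla f(x)\|_*.$$
Finally, $e^{u/2}-1\le u$ on $[0,1]$. ∎

**Proof of the claims in Section 3.1.**

*Roundness.* Let $s=\operatorname{lmo}(d)$. From $\langle d,\frac{u+s}2\rangle\ge-\|d\|_*\|\frac{u+s}2\|$ we get
$$\frac{\langle d,u-s\rangle}{2\|d\|_*}\ge1-\Big\|\frac{u+s}2\Big\|.$$
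For $p\ge2$, the Clarkson–McCarthy inequality $\|\frac{u+s}2\|^p+\|\frac{u-s}2\|^p\le1$ bounds the right side below by $\frac1p\|\frac{u-s}2\|^p$. This gives the constant $2(p/2)^{1/p}\le3$. For $p\le2$, the inequality $\|\frac{u+s}2\|^2+(p-1)\|\frac{u-s}2\|^2\le1$ bounds it below by $\frac{p-1}8\|u-s\|^2$. Both inequalities can be found in Ball et al. (1994).

*Flatness of $\ell_p^d$ for $p\in[2,\infty]$.* There is a 4-wise independent family of $O(n^2)$ vectors in $\{\pm1\}^n$ (Alon et al., 1986). Repeat it to obtain $s_1,\dots,s_N$ with $d/2\le N<d$. Let $p'\le2$ be the conjugate exponent. Set $a=e_d$ and $Q^\top w=N^{-1/p'}(\langle s_i,w\rangle)_{i\le N}$, padded with zeros.

The second moment of $\langle s_i,w\rangle$ is $\|w\|_2^2$ and the fourth is at most $3\|w\|_2^4$. Hölder's inequality gives $\frac12\|w\|_2\le\|Q^\top w\|_{p'}\le\|w\|_2$. By duality $Q$ is a contraction, and each $\|y\|_2\le r/2$ has a preimage of norm at most $r$ supported on the first $N$ coordinates. Adding $(1-r^p)^{1/p}e_d$ gives the required $u$. Since $\zeta=d^{1/p'-1/2}$, we also have
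$$\zeta\|Q^\top w\|_2\le2\|w\|_2.\tag{4}$$

*Matrices.* Taking the diagonal maps the Schatten-$p$ ball onto the $\ell_p$ ball, and $\zeta$ is unchanged. So flatness, (4) and covering the cube carry over.

*Products.* Norm-one functionals on four different layers map the ball onto the cube. For flatness, take $a$ supported on one layer. On another layer, Dvoretzky's theorem for the dual norm gives $Q$ with $\frac12\|w\|_2\le\|Q^\top w\|_*\le\|w\|_2$. ∎

**Fact A.2** (Arjevani et al., 2023, Lemma 2 and Section 4). There is an absolute constant $C_0$ with the following property. For every integer $T\ge C_0$ and $\alpha\in(0,1]$, there is a random function $\Phi=\Phi_0+\frac1{10}\|\cdot\|_2^2$ on $\mathbb R^n$, with $n$ polynomial in $T/\alpha$, such that:

- $|\Phi_0|\le C_0T$, $\|\nabla\Phi_0\|_2\le C_0\sqrt T$, and $\nabla\Phi$ is $C_0$-Lipschitz.
- An oracle returns $\Phi(y)$ and an unbiased gradient estimate of variance at most $C_0(1/\alpha-1)$.
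- For any randomized algorithm, with probability at least $1/2$, its first $T/(4\alpha)$ queries all satisfy $\|\nabla\Phi\|_2\ge1/2$.

Call $y$ *unsolved* if $\|\nabla\Phi(y)\|_2\ge1/2$.

**Lemma A.3.** Let $\Psi=\Phi-(C_0+\frac52C_0^2)T$. Then $\Psi(0)\le0$ and $\Psi\ge-CT$. If $J\ge10C_0\sqrt T$, every unsolved $y$ satisfies
$$\langle\nabla\Psi(y),y\rangle+J\|\nabla\Psi(y)\|_2\ge\max\{\Psi(y),J/4\}.$$

*Proof.* The first two claims follow from $|\Phi_0|\le C_0T$. Next,
$$\langle\nabla\Psi(y),y\rangle\ge\tfrac15\|y\|_2^2-C_0\sqrt T\|y\|_2\ge\tfrac1{10}\|y\|_2^2-\tfrac52C_0^2T\ge\Psi(y).$$
If $\|y\|_2\ge J/2$, the first inequality shows $\langle\nabla\Psi,y\rangle\ge0$. Otherwise $\langle\nabla\Psi,y\rangle\ge-\frac J2\|\nabla\Psi\|_2$. In both cases the left side of the claim is at least $\frac J2\|\nabla\Psi\|_2\ge J/4$. ∎

## B Proofs for Section 4

The lower bounds use random instances. A fixed hard instance for each algorithm follows by averaging.

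### B.1 Deterministic case

#### Proof of Proposition 4.1

Write $g=\operatorname{gap}_\beta(x^k)$ and $G=\|\nabla f(x^k)\|_*$. Since $\gamma\rho\le1/(\omega^2K)$, the step is feasible and has length at most $2\beta\gamma\rho\le1/L_1$. Roundness gives $G\|v^k\|^2\le\omega^2\beta g$. Hence
$$(L_0+L_1G)\,\eta_k\|v^k\|^2\le L_0g+\rho L_1\omega^2\beta g\le g/\gamma .$$
By (1), $f$ decreases by at least $\frac12\gamma\eta_kg\ge\frac\gamma2\min\{\rho g,g^2/(4\beta^2)\}$. One of the first $n$ steps decreases $f$ by at most $\Delta/n$, and the claim follows. ∎

#### Proof of Theorem 4.2

Let $\Pi$ map $\mathcal D$ onto $[-1,1]^4$. Then $\|\Pi x\|_\infty\le\|x\|$ and $\|\Pi^\top w\|_*=\|w\|_1$. So composing with $\Pi$ preserves the smoothness constants, the Wolfe gap and the minimum over the ball. It suffices to construct a $(0,K)$-smooth $F$ on $\ell_\infty^4$ with minimum $0$ on the cube, and to set $f(x)=\Delta F(\Pi x/\beta)/F(0)$.

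**The valley.** Let $\lambda=c_1K$, where the absolute constant $c_1\le1/150$ is fixed below. Set
$$n=\lfloor e^{\lambda/25}\rfloor,\qquad\ell=(34n)^2,\qquad\delta=1/(2n\ell).$$
For $K\ge C$ we have $\lambda\ge1$, $\delta\le10^{-2}$ and $e^{\lambda/4}\delta^2\ge18$.

Fix a $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. For independent uniform signs $e_1,\dots,e_{2n\ell}$, define
$$\Gamma(s)=\tfrac\delta{16}\textstyle\sum_ie_i\,\chi(s/\delta-i+1).$$
Then $\Gamma=0$ for $s\le0$, $|\Gamma|\le\frac1{16}$, $|\Gamma'|\le\frac18$ and $|\Gamma''|\le C/\delta$. Define
$$\xi=\frac{w-\Gamma(s)}\delta,\qquad b=(1-\xi^2)_+^2,\qquad U=4+s+\sqrt{w^2+\delta^2},\qquad\varphi=b\,(1-s)+(1-b)\,U.$$
On $[-1,1]^2$ we have $3\le U\le7$ and $U-(1-s)\ge1$. Hence $1-s\le\varphi\le7$ there. Moreover $\varphi(0,0)=1$ and $\varphi(1,\Gamma(1))=0$.

On $[-2,2]^2$, the gradient of $\varphi$ is Lipschitz, and its first and second derivatives are $O(\delta^{-2})$. To have these bounds on $\mathbb R^2$, pass each argument through a fixed $C^2$ map $\mathbb R\to[-2,2]$ that has bounded derivatives and is the identity on $[-1,1]$.

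**The valley has no spurious stationary points.** Let $\kappa_y(d)=|d|+yd$ be the Wolfe gap of a slope $d$ at $y\in[-1,1]$. We claim that on $[-1,1]^2$,
$$g_\varphi:=\kappa_s(\partial_s\varphi)+\kappa_w(\partial_w\varphi)\ge\varphi/50.\tag{5}$$
With $U_w=w/\sqrt{w^2+\delta^2}$, the derivatives across and along the valley are
$$\partial_w\varphi=(U-1+s)\frac{4\xi(1-\xi^2)_+}\delta+(1-b)U_w,$$
$$\varphi_\parallel:=\partial_s\varphi+\Gamma'\partial_w\varphi=-b+(1-b)(1+\Gamma'U_w).$$
We always have $\kappa_w(\partial_w\varphi)\ge\frac12|\partial_w\varphi|$. This is clear for $|w|\le\frac12$. For larger $|w|$ we have $b=0$, so $\partial_w\varphi$ has the sign of $w$. Since $\kappa_s$ is 2-Lipschitz and $|\Gamma'|\le\frac18$,
$$g_\varphi\ge\kappa_s(\varphi_\parallel)+\tfrac14|\partial_w\varphi| .$$

- *Case I: $|\xi|\le\frac14$.* Here $1-b\le\frac12|\xi|$ and $\varphi_\parallel\le-\frac12$. Also $|\partial_w\varphi|\ge3|\xi|/\delta-\frac12|\xi|\ge8|\xi|$. So $g_\varphi\ge\frac12(1-s)+2|\xi|\ge\varphi/2$.
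- *Case II: $\frac14\le|\xi|\le0.9$.* Here $|\partial_w\varphi|\ge0.6/\delta-1\ge28$, so $g_\varphi\ge7$.
- *Case III: $|\xi|\ge0.9$.* Here $b\le0.04$. If $s\ge0$, then $\kappa_s(\varphi_\parallel)\ge\varphi_\parallel\ge0.8$. If $s\le0$, then $w=\delta\xi$, so both terms of $\partial_w\varphi$ have the sign of $w$, and $|\partial_w\varphi|\ge0.96|U_w|\ge0.6$.

Since $\varphi\le7$, this proves (5).

**Smoothness.** Define $F$ by (2), and write $E=1+e^{\lambda t}$ and $z=1-a+\delta^2\varphi$. The first and second derivatives of $z$ are $O(1)$. From $\partial_aF=-E$ and $\partial_tF=\lambda e^{\lambda t}z-12$ we get
$$E\le\|\nabla F\|_1,\qquad\lambda e^{\lambda t}|z|\le|\partial_tF|+12\le12\|\nabla F\|_1 .$$
Every entry of $\nabla^2F$ is $O(\lambda^2e^{\lambda t}|z|+\lambda E)=O(\lambda\|\nabla F\|_1)$. For small enough $c_1$, Lemma A.1 shows that $F$ is $(0,K)$-smooth.

**Item 1.** On the cube $W:=Ez\ge0$, so $F\ge0$, with equality at $(1,1,1,\Gamma(1))$. By (5),
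$$\operatorname{gap}=E(1-a)+E\delta^2g_\varphi+\kappa_t(\partial_tF)\ge W/50+\kappa_t(\partial_tF).$$
Also $\kappa_t(\partial_tF)\ge-(1-t)\partial_tF\ge12(1-t)-2\lambda W$. Therefore
$$F\le(1+2\lambda)W+\kappa_t(\partial_tF)\le150\lambda\operatorname{gap}\le K\operatorname{gap}.$$

**Item 2.** We have $F(0)\le16$. Consider a point of the cube with $\varphi\ge\frac12$. If $t\le\frac14$, then $F\ge9$. If $t\ge\frac14$, then $F\ge e^{\lambda/4}\delta^2/2\ge9$. So $F\le F(0)/2$ requires $\varphi<\frac12$, and hence $s>\frac12$ and $|\xi|<1$.

Fix the randomness of the algorithm and split the signs into consecutive blocks of length $\ell$. Consider a simulated run, and let $(s_j,w_j)$ be the arguments of $\varphi$ at its $j$-th query. If $s_j<j\ell\delta$, we answer truthfully, which uses only the first $j$ blocks. Otherwise we answer as if $b\equiv0$. By induction, the $j$-th query depends only on the first $j-1$ blocks.

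Call query $j$ a *hit* if $s_j\ge j\ell\delta$ and $|w_j-\Gamma(s_j)|\le\delta$. Condition on all signs outside block $j$. A hit then requires the sum of block $j$ to lie in a fixed interval of length $32$. This leaves at most $17$ values, each of probability at most $\ell^{-1/2}$. So a hit has probability at most $1/(2n)$.

With probability at least $1/2$, none of the first $n$ queries is a hit. In that event all simulated answers are correct, so the simulated run is the true run. Since $n\ell\delta=\frac12$, no query has $s>\frac12$ and $|\xi|<1$. ∎

#### Proof of Theorem 4.3

We use normalized units. In this proof $O(\cdot)$ may depend on $q$ and $\omega$. Write
$$G_k=\max\{1,\|\nabla f(x^k)\|_*\},\qquad\hat G_k=\max\{1,\|d^k\|_*\}.$$
The gradient error is at most $\tau_k=\hat G_k^{1/q}/(8\omega)\le\hat G_k/16$, so $|G_k-\hat G_k|\le\hat G_k/16$. Let $s=\operatorname{lmo}(d^k)$ and $\hat g(u)=\langle d^k,u-s\rangle\ge0$. For all $u\in\mathcal D$,
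$$\|u-s\|\le\omega\big(\max\{1,\hat g(u)\}/\hat G_k\big)^{1/q},\qquad\text{so}\qquad\tau_k\|u-s\|\le\tfrac18\max\{1,\hat g(u)\}.\tag{6}$$
This follows from roundness if $\|d^k\|_*\ge1$, and from $\|u-s\|\le2\le\omega$ otherwise.

**Stopping.** If $\hat g(x^k)\le\frac12$, then (6) gives, for every $u\in\mathcal D$,
$$\langle\nabla f(x^k),x^k-u\rangle\le\hat g(x^k)-\hat g(u)+\tfrac18+\tfrac18\max\{1,\hat g(u)\}\le1.$$

**Progress.** Otherwise $g:=\hat g(x^k)>\frac12$. By (6), $\langle\nabla f(x^k),v^k\rangle\ge\frac34g$ and $\|v^k\|\le\omega(2g/\hat G_k)^{1/q}$. The step has length $\ell_k=\eta_k\|v^k\|\le\hat G_k/\hat L_k\le1/K$, and $\hat L_k\ge L_0+KG_k$. By (1), the decrease $P_k:=f(x^k)-f(x^{k+1})$ is at least $\frac14\eta_kg$. Substituting the bounds on $\|v^k\|$ gives
$$\frac1{P_k}=O\big(L_0+KG_k^{1-2/q}\big),\qquad P_k\ge\frac{\ell_kg}{4\|v^k\|}\ge\frac{\ell_k\hat G_k^{1/q}}{8\omega}.\tag{7}$$
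Since $\sum_kP_k\le R$, the number of steps is
$$O\big(N_0+KR\max_kG_k^{1-2/q}\big).\tag{8}$$

**Gradient bound from $R_\infty$.** Suppose $G=\|\nabla f(x)\|_*>L_0/K$. By (1), a step of length $G/(L_0+KG)\le1/K$ along $\operatorname{lmo}(\nabla f(x))$ lowers $f$ by at least $G/(4K)$. From the origin this step stays in $\mathcal D$. Therefore
$$\|\nabla f(0)\|_*\le L_0/K+4KR,\qquad\|\nabla f(x^k)\|_*\le L_0/K+4KR_\infty.\tag{9}$$

**Gradient bound from roundness ($q<\infty$).** Let $Z(x)=1+L_0/K+\|\nabla f(x)\|_*$. Assumption 2.1 gives
$$Z(y)\le(1+K\|y-x\|)Z(x)\qquad\text{for }\|y-x\|\le1/K.\tag{10}$$
Put $Z_k=Z(x^k)$ and $\bar Z=2+2L_0/K+4KR$. By (9), $Z_1\le\bar Z$. If $Z_k<\bar Z$, then $Z_{k+1}\le2\bar Z$. If $Z_k\ge\bar Z$, then $Z_k\le2G_k\le3\hat G_k$, and (10) and (7) give
$$Z_{k+1}^{1/q}-Z_k^{1/q}\le\tfrac1qK\ell_kZ_k^{1/q}\le8\omega KP_k .$$
Summing over the current run of indices with $Z_k\ge\bar Z$ yields $Z_k^{1/q}\le(2\bar Z)^{1/q}+8\omega KR$ for all $k$.

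**Combining the bounds.** We have shown that
$$\max_kG_k=O(L_0/K+m).\tag{11}$$
Insert this into (8) and use $KR\,(L_0/K)^{1-2/q}\le KR+N_0$. ∎

#### Proof of Theorem 4.4

We use normalized units. The absolute constants $c_1$ and $c_2$ are chosen small first, and the constant $c$ in (3) last. Set
$$\lambda=c_1K,\qquad\mu=\frac m{160K},\qquad\theta_0=\log\mu,\qquad r=(\lambda\mu)^{-1/p},$$
$$J=\frac{\mu\lambda^2r^2}{256},\qquad T=\lfloor c_2RJ\rfloor .$$
By (3) and $R\ge1/c$, both $\lambda$ and $\mu\ge R/160$ are as large as we wish. Furthermore $m^{-1/p}\le r\le1$ and $\lambda r\ge12\theta_0\ge16$. In particular $J\ge\mu\ge R/160$, so $J\ge10C_0\sqrt T$ and $T\ge C_0$. Take $\Psi$ from Lemma A.3, with $\alpha=1$ in Fact A.2.

**The hidden component.** Define
$$h_0(y)=\frac{16}{\mu J}\Psi\Big(\frac{4Jy}r\Big),\qquad h=2\big(\sqrt{1+h_0}-1\big).$$
For small $c_2$ we have $h_0\ge-R/(320\mu)\ge-\frac12$. Hence
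$$h(0)\le0,\qquad h\ge-R/(160\mu)\ge-1.$$
The gradient of $h_0$ is $C_0\lambda^2$-Lipschitz. Together with the lower bound on $h_0$, this gives $\|\nabla h_0\|_2^2\le2C_0\lambda^2(1+h_0)$. Consequently $\|\nabla h\|_2\le C\lambda$ and $\|\nabla^2h\|\le C\lambda^2$.

Suppose $4Jy/r$ is unsolved. Lemma A.3 gives $\langle\nabla h_0,y\rangle+\frac r4\|\nabla h_0\|_2\ge\max\{h_0,4/\mu\}$. Dividing by $\sqrt{1+h_0}$,
$$g_h:=\langle\nabla h,y\rangle+\tfrac r4\|\nabla h\|_2\ge\max\{h/2,\ 2/\mu\}.\tag{12}$$
Here we used that $h_0/\sqrt{1+h_0}\ge h/2$ for $h_0\ge0$, and that $h/2\ge1$ for $h_0\ge3$.

**The amplifier.** Let $\Lambda=2\theta_0+2$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(u)=\begin{cases}e^u&u\le0,\\1&0\le u\le\Lambda,\\1/(1+u-\Lambda)&u\ge\Lambda.\end{cases}$$
Then $\psi\ge-1$, $|\psi''|\le\psi'$ almost everywhere, and $u\psi'(u)\ge1$ for $u\ge1$. Let
$$V(\theta)=\sqrt{1+(\theta-\theta_0)^2},\qquad E(\theta)=\frac\mu{1+e^{\theta_0-\theta}},$$
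$$F(z,\theta)=\psi(z+V(\theta))+E(\theta)\tanh z .$$
Take $a$ and $Q$ from Definition 3.1. After dropping surplus coordinates, write $Qx=(t,y)\in\mathbb R\times\mathbb R^n$. The instance is
$$f(x)=40F(z,\theta),\qquad z=\lambda(1-\langle a,x\rangle)+h(y),\qquad\theta=\lambda t .$$

**Smoothness.** With $A=\psi'(z+V)$,
$$F_z=A+E\operatorname{sech}^2z,\qquad F_\theta=AV'+E'\tanh z .$$
We have $|V'|,|V''|\le1$, $|E''|\le E'\le E$ and $E'|\tanh z|\le|F_\theta|+A$. So all second derivatives of $F$ are $O(F_z+|F_\theta|)$, and $\|\nabla^2f\|=O(\lambda^2(F_z+|F_\theta|))$.

Flatness implies, for $b\ge0$ and all $w$,
$$\|Q^\top w-ba\|_*\ge\max\{b,\tfrac12\|w\|_2-b\}\ge\tfrac15(b+\|w\|_2).$$
The bound $b$ uses Definition 3.1 with $y=0$ and $r\to0$, and the other bound uses it with $r=1$. Since $\nabla f/40=Q^\top(\lambda F_\theta,F_z\nabla h)-\lambda F_za$, we get $\|\nabla f\|_*\ge8\lambda(F_z+|F_\theta|)$. For small $c_1$, Lemma A.1 shows that $f$ is $(0,K)$-smooth.

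**Suboptimality.** By (3), $f(0)\le40(\Lambda+\log(1+\lambda)+1)\le R/2$. On $\mathcal D$ we have $z\ge h\ge-R/(160\mu)$ and $z+V\ge0$, so $f\ge-R/4$. On all of $\mathcal X$ we have $f\ge-40(1+\mu)\ge-m/(2K)$. Hence
$$f(0)-\min_{\mathcal D}f\le R,\qquad f(0)-\inf_{\mathcal X}f\le m/K\le R_\infty.$$

**The gap.** Let $x\in\mathcal D$ with $4Jy/r$ unsolved, and let $|\theta'|\le3\theta_0$. Since $3\theta_0\le\lambda r/4$, flatness gives $u\in\mathcal D$ with
$$Qu=\Big(\frac{\theta'}\lambda,\,-\frac r4\frac{\nabla h(y)}{\|\nabla h(y)\|_2}\Big),\qquad\lambda(1-\langle a,u\rangle)\le\frac1\mu .$$
Testing the gap with $u$ and using (12),
$$\begin{aligned}\frac{\operatorname{gap}_1(x)}{40}&\ge F_z\Big(\lambda(1-\langle a,x\rangle)+g_h-\frac1\mu\Big)+F_\theta(\theta-\theta')\\&\ge F_z\max\Big\{\frac z4,\frac1\mu\Big\}+F_\theta(\theta-\theta').\end{aligned}\tag{13}$$
Recall that $z\ge-1$. We show that some $\theta'$ makes (13) at least $1/20$.

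*Case I: $|\theta-\theta_0|\ge2\theta_0$.* Take $\theta'=\theta_0$. Then $V'(\theta)(\theta-\theta_0)=V-1/V\ge V/4$. From $E'\le\mu e^{-|\theta-\theta_0|}$ we get $E'|\theta-\theta_0|\le2\theta_0/\mu\le\frac18$. So (13) is at least $\frac14(z+V)\psi'(z+V)-\frac18\ge\frac18$.

*Case II: $|\theta-\theta_0|<2\theta_0$ and $z\ge1$.* Take $\theta'=\theta$. Since $V\le\Lambda-1$, we have $A\ge1/z$. So (13) is at least $\frac14$.

*Case III: $|\theta-\theta_0|<2\theta_0$ and $|z|\le1$.* Now $A=1$ and $F_z\ge0.4E$.

- If $\theta\ge\theta_0-1$, then $E\ge\mu/4$, and $\theta'=\theta$ gives $\frac1{10}$.
- If $Ez\ge\frac12$, then $\theta'=\theta$ gives $\frac1{20}$.
- Otherwise $F_\theta\le-\frac1{\sqrt2}+\frac12\le-\frac15$, and $\theta'=\theta+1$ gives $\frac15$.

Thus $\operatorname{gap}_1(x)\ge2$ at every such $x$.

**Conclusion.** Each query to $f$ can be answered with one query to $\Phi$, at $4Jy/r$. By Fact A.2, every algorithm needs $T/4=\Omega(RJ)=\Omega(KRmr^2)$ queries. Finally, $r^2\ge m^{-2/p}$. ∎

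#### Proof of Corollary 4.5

Item 1 combines Theorems 4.3 and 4.4. For item 2, Theorem 4.3 gives $O((KR)^{p-1})$. For large $K$, the choice $m=(cK/(p\log K))^p$ satisfies (3). Theorem 4.4 then gives $\Omega(RK^{p-1}/\log^{p-2}K)$. ∎

#### Proof of Theorem 4.6

Write $G=\|d^k\|_*$ and $g=\operatorname{gap}_{\beta_k}(x^k)$. By induction $\|x^k\|\le\beta_k$, so $g/\beta_k\le2G$. Every step has length at most $\gamma\rho\le1/L_1$.

*Case I: clipping active.* For a step of any length $0<\ell\le\gamma\rho$ along $\operatorname{lmo}(d^k)$,
$$(L_0+L_1G)\ell\le\gamma(L_0+\rho L_1)G\le G.$$
By (1), $f$ decreases by at least $\ell G/2>\ell\rho/2$. The full step decreases $f$ by at least $\gamma\rho g/(4\beta_k)$.

*Case II: no clipping.* Now $L_0+L_1G\le1/\gamma$. By (1), $f$ decreases by at least $\frac12\min\{g,\gamma g^2/(4\beta_k^2)\}$.

*Combining both cases.* Suppose some step is the first to push the radius above $\bar\beta$. Shorten it so that the radius becomes exactly $\bar\beta$. The resulting point lies in $\bar\beta\mathcal D$, and its value is below $f(0)-\rho(\bar\beta-\beta)/2\le f(0)-\Delta$. This is a contradiction, so $\beta_k\le\bar\beta$ throughout.

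One of the first $n$ steps therefore decreases $f$ by at most $\Delta/n$, which gives the displayed bound. For $\bar\beta=2\beta$, take $\rho=2\Delta/\beta$ and $\gamma=1/(L_0+\rho L_1)$.

*Lower bound.* In normalized units, let $J=KR/(128C_0)$ and $T=\lfloor c_2RJ\rfloor$. For small $c_2$ we have $J\ge10C_0\sqrt T$. Define
$$f(x)=-\tfrac R4\langle a,x\rangle+\tfrac8J\Psi(2JQx).$$
Its gradient is Lipschitz with constant $32C_0J=KR/4$, and flatness gives $\|\nabla f\|_*\ge R/4$. So $f$ is $(0,K)$-smooth. Also $f(0)-\min_{2\mathcal D}f\le R/2+8CT/J\le R$.

Let $\beta'\in[1,2]$, and let $x\in\beta'\mathcal D$ with $2JQx$ unsolved. Choose $u\in\mathcal D$ with $\langle a,u\rangle=1$ and $Qu=-\nabla\Psi/(2\|\nabla\Psi\|_2)$. Testing with $\beta'u$ and applying Lemma A.3 gives $\operatorname{gap}_{\beta'}(x)\ge\frac8J\cdot\frac J4=2$. By Fact A.2, every algorithm needs $T/4=\Omega(KR^2)$ queries. ∎

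#### Proof of Corollary 4.7

*Lower bound.* Apply Theorem 4.2 with $K'=\min\{K,R/2\}$ in place of $K$. The resulting function is also $(0,L_1)$-smooth. By item 1 of that theorem, $f-f^\star>\Delta/2$ implies $\operatorname{gap}_\beta>\Delta/(2K')\ge\varepsilon$.

*Upper bound for $K\le R$.* We use normalized units. Iterating (10) gives $Z\le e^KZ(0)$ on $\mathcal D$. By (8) and (9) with $q=\infty$, Algorithm 1 takes $O(e^K(N_0+K^2R^2))$ steps.

*Upper bound for $R\le K$.* Run Algorithm 2 from radius $\frac12$, in stages $j=1,2,\dots$. Stage $j$ uses $\rho_j=2^{j-1}$ and $\gamma_j=1/(L_0+K\rho_j)$. It ends when the radius reaches $1-2^{-j-1}$, with its last step shortened accordingly. Stop at the first unclipped iterate with $\operatorname{gap}_{\beta_k}(x^k)\le\frac12$. At that iterate,
$$\operatorname{gap}_1(x^k)=\operatorname{gap}_{\beta_k}(x^k)+(1-\beta_k)\|d^k\|_*\le\tfrac12+2^{-j}\rho_j=1.$$
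By Case I of the previous proof, a completed stage lowers $f$ by more than $\rho_j2^{-j-2}=\frac18$. So fewer than $8R$ stages are completed, and $\rho_j\le2^{8R}$. Every step that does not end a stage lowers $f$ by at least $\min\{\frac14,\gamma_j/32\}$. The total number of steps is $O(N_0+KR\,2^{8R})$. ∎

### B.2 Stochastic case

#### Proof of Theorem 4.9

We use normalized units.

**Item 1.** The geometric median-of-means estimator achieves Euclidean error $2^{-j}\sigma$ with probability $1-\delta'$ from $O(4^j\log(1/\delta'))$ samples (Minsker, 2015). Its dual norm error is then at most $t_j=2^{-j}\sqrt S$. Use $\delta'=\delta/(2i^2)$ for the $i$-th call overall. With probability at least $1-\delta$ all calls succeed, and we work on this event.

In Step 1, try $j=0,1,\dots$ and accept the first estimate $d$ with $t_j\le\tau(\|d\|_*)$. If $t_j\le G_k^{1/q}/(16\omega)$, then $\max\{1,\|d\|_*\}\ge G_k/2$, so the estimate is accepted. Apart from the logarithm, step $k$ therefore costs $O(1+SG_k^{-2/q})$ samples.

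By (7) and $\sum_kP_k\le R$, the total cost, apart from the logarithm, is
$$O\Big(1+S+R\max_k\big(L_0+KG_k^{1-2/q}\big)\big(1+SG_k^{-2/q}\big)\Big).$$
By (11) and $G_k\ge1$, this is $O(B)$. The number of estimator calls is also $O(B)$, so the logarithm is $O(\log(2B/\delta))$.

**Item 2.** Use the instance of Theorem 4.4, now with $1/\alpha=1+c_3Sr^2$ in Fact A.2. In the formula for $\nabla f$, replace $\nabla\Phi$ by the oracle's estimate $\nabla\Phi+e$. The value of $\Phi$ is exact, so the result is an unbiased estimate of $\nabla f$. Its error is
$$\frac{40F_z}{\sqrt{1+h_0}}\cdot\frac{64}{\mu r}\,Q^\top(0,e).$$
Since $F_z\le2\mu$ and $h_0\ge-\frac12$, the scalar factor is at most $C/r$. By (4), $\zeta^2$ times the variance is at most $C(1/\alpha-1)/r^2$. For small $c_3$ this is at most $S$, so Assumption 4.8 holds.

By Fact A.2, every algorithm needs
$$\frac T{4\alpha}=\Omega\big(KRm\,r^2(1+Sr^2)\big)$$
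queries. The claim follows from $r\ge m^{-1/p}$. ∎
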